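# REMOVABLE SETS FOR SECOND-ORDER CONDITIONS FOR ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inequality $f(x)\le 0$ has an error bound with exponent $1/2$ below a given level if $f$ has a direction of uniformly negative curvature at each nearly stationary infeasible point below that level. We ask on which sets this condition may be left unchecked, and call such sets removable. For functions of class $C^{1,\alpha}$ on $R^n$, $0\le\alpha\le1$, we prove that a set is removable iff, for each of its compact subsets, some convex function fails to be $C^{1,\alpha}$, in the sense of second differences, at every point of that subset. Thus a closed set is removable for $C^1$ functions iff it is covered by countably many graphs of differences of convex functions, and a measurable set is removable for $C^{1,1}$ functions iff it is Lebesgue null. For $0<\alpha<1$ we obtain the sharp dimension thresholds $\alpha n$ and $n-1+\alpha$ for closed sets. The construction also shows that every measurable set of positive measure in $R^n$ is mapped onto a ball by the Lipschitz gradient of a convex function.

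**Key words.** error bounds, second-order conditions, removable sets, convex functions, DC hypersurfaces, Hausdorff measure

**AMS subject classifications.** 49J52, 90C26, 26B25, 28A78

## 1. Introduction.

Let $X$ be a real Hilbert space. For $f:X\to R$, put
$$S:=\{x\in X: f(x)\le0\},\qquad f(x)_+:=\max\{f(x),0\},$$
and let $d_S$ be the distance to $S$, with $d_S\equiv+\infty$ when $S$ is empty. Given $0<\mu<+\infty$ and $0<\epsilon\le+\infty$, consider the following condition at a point $x$; the notation is recalled at the end of this section.

**(C)** For each $\xi\in\partial^\pi f(x)$ with $\|\xi\|\le2\sqrt{2\epsilon/\mu}$ there is a unit vector $u$ such that $d^2_-f(x|\xi)(u)\le-2\mu^{-1}$.

Wu and Ye [20, Theorem 3.1] proved that if $f$ is lower semicontinuous (l.s.c.), $f^{-1}(-\infty,\epsilon)$ is nonempty, and (C) holds at every point of $f^{-1}(0,\epsilon)$, then
$$S\neq\emptyset\quad\text{and}\quad d_S^2(x)\le2\mu f(x)_+\ \text{ for all }x\in f^{-1}(-\infty,\epsilon).\tag{1}$$
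We call $E\subseteq X$ *removable* for a class of functions if, for all $f$ in the class and all $\mu$ and $\epsilon$, this theorem stays true when (C) is assumed only on $f^{-1}(0,\epsilon)\setminus E$.

The theory of error bounds goes back to Hoffman [10]. First-order conditions for nonlinear inequalities can be found in [2, 12, 20], and second-order conditions in [11, 20]. These conditions are imposed at every point of a test region. For a $C^1$ function, a lower bound on the norm of the gradient need only be checked on a dense set. Curvature is different, since it may be concentrated on a very small set, and this set is typically the place where it cannot be computed.

Some removable sets are known from the theory of viscosity solutions. Null sets are removable for $C^{1,1}$ functions by Jensen's lemma [6, Lemma A.3]. Caffarelli, Li, and Nirenberg [4] removed smooth submanifolds for supersolutions without convex corners, and Harvey and Lawson [9] gave conditions in terms of polar sets and Hausdorff measures. These are sufficient conditions. We are not aware of a necessary and sufficient one for (C).

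Our main purpose is to determine all removable subsets of $R^n$ for each class $C^{1,\alpha}$, $0\le\alpha\le1$ (Theorem 4.2). They are the sets whose compact subsets lie in singular sets of convex functions. Sufficiency comes from a short variational argument, which also applies in a Hilbert space when the whole set is singular (Theorem 2.3). Necessity is the main point, and we prove it in finite dimensions only. It rests on the following principle (Theorem 3.1). Suppose that every convex $1$-Lipschitz function obeys a given bound on second differences at *some* point of a compact set $K$. Then one such function obeys the bound at *every* point of $R^n$ and takes all vectors of the unit ball as subgradients on $K$.

Our second purpose is to translate the characterization into geometry. For $\alpha=0$ and $\alpha=1$ we obtain exact descriptions of the closed and the measurable removable sets, respectively. For $0<\alpha<1$ we obtain sharp bounds in terms of Hausdorff measures. The case $\alpha=1$ has a consequence for Lipschitz images of sets of positive measure (Corollary 4.6).

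We use the following notation.

- $B(x,r)$ and $\overline B(x,r)$ are the open and closed balls, $\overline B:=\overline B(0,1)$, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure.
- $C^{1,0}$ means $C^1$. For $0<\alpha\le1$, $C^{1,\alpha}$ consists of the $C^1$ functions with locally $\alpha$-Hölder gradient.
- A vector $\xi$ belongs to the *proximal subdifferential* $\partial^\pi f(x)$ if $f(x+v)\ge f(x)+\langle\xi,v\rangle-M\|v\|^2$ for some $M$ and all small $v$. For such $\xi$,
$$d^2_-f(x|\xi)(u):=\liminf_{v\to u,\ t\to0^+}\frac{f(x+tv)-f(x)-t\langle\xi,v\rangle}{t^2}.$$
- For convex $g$, $\partial g$ is the subdifferential of convex analysis, and $\partial g(K):=\bigcup_{x\in K}\partial g(x)$.
- The *second difference* of a function $h$ is
$$\delta^2h(x;v):=h(x+v)+h(x-v)-2h(x).$$

## 2. Sufficient conditions in terms of convex functions.

We begin with the class of sets that will turn out to be removable.

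**Definition 2.1.** *Let $0\le\alpha\le1$. A function $h:X\to R$ is* $\alpha$-regular *at $x$ if, as $v\to0$,*
$$\delta^2h(x;v)_+=\begin{cases}o(\|v\|)&\text{for }\alpha=0,\\ O(\|v\|^{1+\alpha})&\text{for }0<\alpha\le1.\end{cases}$$
*A set $E\subseteq X$ is* $\alpha$-singular *if there is a Lipschitz convex function $w:X\to R$ that is $\alpha$-regular at no point of $E$.*

A function of class $C^{1,\alpha}$ is $\alpha$-regular everywhere. If $w$ is convex and $p\in\partial w(x)$, then
$$0\le w(x+v)-w(x)-\langle p,v\rangle\le\delta^2w(x;v).\tag{2}$$
Hence a continuous convex function is $0$-regular at $x$ iff it is Fréchet differentiable there.

**Lemma 2.2.** *A countable union of $\alpha$-singular sets is $\alpha$-singular.*

*Proof.* Normalize the corresponding functions $w_k$, $k\ge1$, so that they are $1$-Lipschitz and vanish at $0$. Then $w:=\sum_k2^{-k}w_k$ is convex and Lipschitz, and $\delta^2w\ge2^{-k}\delta^2w_k$ for each $k$. □

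We shall use Stegall's variational principle [5, Chapter 1, section 4]: if $F$ is real valued, l.s.c., and bounded below on a nonempty closed bounded set $D\subseteq X$, then $F-\langle q,\cdot\rangle$ attains its minimum on $D$ for a dense set of $q\in X$.

**Theorem 2.3.** *Let $0\le\alpha\le1$, and let $f:X\to R$ be continuous and $\alpha$-regular at every point. Suppose that $f^{-1}(-\infty,\epsilon)$ is nonempty, that* (C) *holds on $f^{-1}(0,\epsilon)\setminus E$, and that one of the following is satisfied:*

(i) *$E$ is $\alpha$-singular.*

(ii) *$X=R^n$ and every compact subset of $E$ is $\alpha$-singular.*

*Then $S$ is nonempty and*
$$d_S^2(x)\le\frac\mu2f(x)_+\quad\text{for all }x\in f^{-1}(-\infty,\epsilon).$$

*Proof.* The inequality forces $S$ to be nonempty, so we only prove the inequality. Suppose that it fails at $z$. Then $0<f(z)<\epsilon$, and we can choose successively $\sigma\in(0,2/\mu)$, $r\in(0,d_S(z))$, and $\kappa>0$ such that
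$$f(z)+\kappa r<\sigma r^2<\epsilon,\qquad \kappa+2\sigma r\le2\sqrt{2\epsilon/\mu}.$$
Put $D:=\overline B(z,r)$ and $F:=f+\sigma\|\cdot-z\|^2$, and note that $f>0$ on $D$. Let $\Gamma$ be the set of points that minimize $F-\langle p,\cdot\rangle$ over $D$ for some $p$ with $\|p\|\le\kappa$.

Let $x\in\Gamma$ correspond to $p$. Comparison with $z$ gives
$$f(x)+\sigma\|x-z\|^2\le f(z)+\kappa r<\sigma r^2.$$
So $x$ is interior to $D$ and $0<f(x)<\epsilon$. For $\xi:=p-2\sigma(x-z)$ and small $v$, minimality gives
$$f(x+v)\ge f(x)+\langle\xi,v\rangle-\sigma\|v\|^2.$$
Thus $\xi\in\partial^\pi f(x)$, $\|\xi\|\le2\sqrt{2\epsilon/\mu}$, and $d^2_-f(x|\xi)(u)\ge-\sigma>-2\mu^{-1}$ for every unit vector $u$. Hence (C) fails at $x$, and therefore $\Gamma\subseteq E$.

If $X=R^n$, then $\Gamma$ is compact because $F$ is continuous. In both cases, then, some Lipschitz convex function $w$ is $\alpha$-regular at no point of $\Gamma$. After scaling, its Lipschitz constant is at most $\kappa/2$. By Stegall's principle there is $q$ with $\|q\|\le\kappa/2$ such that $F-w-\langle q,\cdot\rangle$ has a minimizer $x$ on $D$. For $\zeta\in\partial w(x)$ and $y\in D$,
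$$F(y)-F(x)\ge w(y)-w(x)+\langle q,y-x\rangle\ge\langle\zeta+q,y-x\rangle.\tag{3}$$
So $x\in\Gamma$, and in particular $x$ is interior to $D$. Adding the first inequality in (3) for $y=x+v$ and $y=x-v$, we get
$$\delta^2w(x;v)\le\delta^2f(x;v)+2\sigma\|v\|^2$$
for small $v$. Hence $w$ is $\alpha$-regular at $x$, a contradiction. □

*Remark* 2.1. The proof follows the variational scheme of [20, Theorem 3.1]. The added term $-w$ keeps the minimizer away from the exceptional set. The constant $\mu/2$ is optimal, as $f(x)=1-2\|x\|^2/\mu$ shows.

*Remark* 2.2. In infinite dimensions a removable set can be very large. Matoušek and Matoušková [14] constructed an equivalent norm on $\ell_2$ whose set $N$ of points of Fréchet differentiability is Aronszajn null. The set $\ell_2\setminus N$ is $0$-singular. For Fréchet differentiable functions on $\ell_2$ it therefore suffices to check (C) on the null set $N$.

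## 3. Construction of smooth convex functions.

From now on $X=R^n$, and $\mathcal L$ denotes the set of convex $1$-Lipschitz functions on $R^n$. By the Arzelà–Ascoli theorem, $\mathcal L_0:=\{w\in\mathcal L:w(0)=0\}$ is compact for locally uniform convergence. The next theorem is the main tool of the paper.

**Theorem 3.1.** *Let $K\subseteq R^n$ be nonempty and compact, and let $\theta:\overline B\to[0,+\infty]$ be any function. Suppose that for each $w\in\mathcal L$ there is $x\in K$ such that*
$$\delta^2w(x;v)\le\theta(v)\quad\text{for all }v\in\overline B.\tag{4}$$
*Then there is $g\in\mathcal L$ such that $\partial g(K)=\overline B$ and*
$$\delta^2g(y;v)\le\theta(v)\quad\text{for all }y\in R^n\text{ and }v\in\overline B.$$

*Proof.* Fix $\tau>0$ and a finite set $A\subseteq K$ such that every point of $K$ is within distance $\tau$ of $A$. For $\phi:A\to R$ define
$$g_\phi(y):=\min\Big\{\sum_{a\in A}\lambda_a\phi(a)+\Big\|y-\sum_{a\in A}\lambda_aa\Big\|:\ \lambda_a\ge0,\ \sum_{a\in A}\lambda_a=1\Big\}.\tag{5}$$
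Then $g_\phi\in\mathcal L$, $g_\phi$ is nondecreasing in $\phi$, and
$$g_\phi(y)\le\phi(a)+\|y-a\|\quad\text{for all }a\in A\text{ and }y\in R^n.\tag{6}$$
Let $p\in\overline B$, and let $a$ minimize $\phi-\langle p,\cdot\rangle$ over $A$. Since $\|z\|\ge\langle p,z\rangle$ for all $z$, formula (5) gives $g_\phi(y)\ge\phi(a)+\langle p,y-a\rangle$ for all $y$. By (6), equality holds at $y=a$. Hence
$$\partial g_\phi(A)=\overline B.\tag{7}$$

Call $a\in A$ *sharp* for $\phi$ if
$$g_\phi(a+v)+g_\phi(a-v)-2\phi(a)>\theta(v)+6\tau\quad\text{for some }v\in\overline B.\tag{8}$$
Start from $\phi=0$. As long as there is a sharp point, choose one and increase the value of $\phi$ there by $\tau$. We claim that this process stops.

By (6) and (8), a sharp point satisfies $\phi(a)<\min\phi+\operatorname{diam}K+1$. Since $\min\phi$ never decreases, at all stages
$$\max\phi\le\min\phi+\operatorname{diam}K+1+\tau.$$
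If the process did not stop, $\min\phi$ would tend to $+\infty$. We would then reach a stage $\phi$ at which every point of $A$ has been raised at least once. Put $w:=g_\phi$.

For $a\in A$, let $\phi'$ be the function just before the most recent increase at $a$, and let $v$ satisfy (8) for $\phi'$. Then $\phi'\le\phi$ and $w(a)\le\phi(a)=\phi'(a)+\tau$. Consequently
$$\delta^2w(a;v)\ge g_{\phi'}(a+v)+g_{\phi'}(a-v)-2\phi'(a)-2\tau>\theta(v)+4\tau.$$
As $w$ is $1$-Lipschitz, $\delta^2w(x;v)>\theta(v)$ whenever $\|x-a\|\le\tau$. So (4) fails for $w$ at every point of $K$. This contradiction proves the claim.

Let $\phi$ be the final function, which has no sharp point. Given $y\in R^n$, let $\lambda$ attain the minimum in (5), and put $z:=y-\sum_a\lambda_aa$. Since $g_\phi\in\mathcal L$,
$$g_\phi(y\pm v)\le\sum_a\lambda_ag_\phi(a\pm v)+\|z\|,\qquad g_\phi(y)=\sum_a\lambda_a\phi(a)+\|z\|.$$
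Therefore, for all $v\in\overline B$,
$$\delta^2g_\phi(y;v)\le\sum_a\lambda_a\big[g_\phi(a+v)+g_\phi(a-v)-2\phi(a)\big]\le\theta(v)+6\tau.$$

Finally, let $\tau\to0$ along a sequence for which the functions $g_\phi-g_\phi(0)$ converge locally uniformly to some $g\in\mathcal L_0$. The bound on second differences passes to the limit. By (7) and the compactness of $K$, each $p\in\overline B$ is a subgradient of $g$ at some point of $K$. □

*Remark* 3.1. Raising one value at a time is the device of Bertsekas's auction algorithm [3]. A similar monotone scheme was used by Oliker and Prussner [17] for the Monge–Ampère equation. The passage from the points of $A$ to all points is the usual argument for the smoothness of convex envelopes; see [13]. What we add is that a nonterminating process produces a convex function which violates (4) on all of $K$.

To treat $\alpha=0$ we must first find a suitable $\theta$. For $w\in\mathcal L$ and $r>0$, put
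$$m_w(x,r):=\frac1r\max_{\|v\|=r}\delta^2w(x;v).$$
This quantity is continuous in $(w,x)$ and, by convexity, nondecreasing in $r$. It tends to $0$ as $r\to0^+$ iff $w$ is differentiable at $x$.

**Lemma 3.2.** *Let $K\subseteq R^n$ be compact and not $0$-singular. Then there are numbers $1>r_1>r_2>\cdots>0$ such that each $w\in\mathcal L$ has a point $x\in K$ with $m_w(x,r_j)\le1/j$ for all $j$.*

*Proof.* Let $U$ be the union of all relatively open $0$-singular subsets of $K$. Countably many of them cover $U$, so $U$ is $0$-singular by Lemma 2.2. Hence $K_0:=K\setminus U$ is nonempty and compact. No nonempty relatively open subset of $K_0$ is $0$-singular. Indeed, if $V$ is open and $K_0\cap V$ is $0$-singular, then so is $K\cap V\subseteq(K_0\cap V)\cup U$, and therefore $K\cap V\subseteq U$.

We choose the $r_j$ inductively so that
$$G_k(w):=\{x\in K_0:m_w(x,r_j)<1/j\text{ for }1\le j\le k\}$$
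is nonempty for every $w\in\mathcal L_0$. Put $r_0:=1$ and $G_0(w):=K_0$.

Suppose that $r_1,\dots,r_k$ have been chosen, and let $w\in\mathcal L_0$. The set $G_k(w)$ is nonempty and relatively open in $K_0$, so it contains a point $x$ at which $w$ is differentiable. Choose $r(w)>0$ with $m_w(x,r(w))<1/(k+1)$. This inequality and the $k$ inequalities defining $G_k(w)$ remain true, at the same point $x$, for all functions in a neighborhood of $w$. Finitely many such neighborhoods cover $\mathcal L_0$. Any positive $r_{k+1}$ smaller than $r_k$ and the corresponding numbers $r(w)$ has the required property.

For fixed $w$, the closures of the sets $G_k(w)$ form a decreasing sequence of nonempty compact sets. A point of their intersection satisfies the conclusion. □

**Theorem 3.3.** *Let $0\le\alpha\le1$ and let $K\subseteq R^n$ be compact. Then the following are equivalent:*

(i) *$K$ is not $\alpha$-singular.*

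(ii) *There is $g\in\mathcal L\cap C^{1,\alpha}$ with $\nabla g(K)=\overline B$.*

(iii) *There is a convex $g\in C^{1,\alpha}$ such that $\nabla g(K)$ has nonempty interior.*

*Proof.* (i) ⇒ (ii) First let $\alpha=0$. With $r_j$ from Lemma 3.2, put $\theta(v):=r_j/j$ if $\|v\|=r_j$, and $\theta(v):=+\infty$ otherwise. Theorem 3.1 gives $g\in\mathcal L$ with $\partial g(K)=\overline B$ and $m_g(y,r_j)\le1/j$ for all $y$ and $j$. So $g$ is differentiable everywhere and, being convex, is of class $C^1$.

Now let $\alpha>0$. We claim that the hypothesis of Theorem 3.1 holds with $\theta(v)=4^k\|v\|^{1+\alpha}$ for some integer $k\ge1$. Otherwise, for each $k$ there is $w_k\in\mathcal L_0$ such that every $x\in K$ admits $v_k$ with
$$2\|v_k\|\ge\delta^2w_k(x;v_k)>4^k\|v_k\|^{1+\alpha}.$$
Then $0\ne v_k\to0$, and $w:=\sum_k2^{-k}w_k$ satisfies $\delta^2w(x;v_k)>2^k\|v_k\|^{1+\alpha}$. Thus $K$ is $\alpha$-singular, contrary to (i).

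Theorem 3.1 now gives $g\in\mathcal L$ with $\partial g(K)=\overline B$ and $\delta^2g(y;v)\le M\|v\|^{1+\alpha}$, where $M=4^k$. This bound also holds for $\|v\|>1$, because $\delta^2g(y;v)\le2\|v\|$. By (2), $g$ is differentiable. If $\|z-y\|=r>0$ and $\|e\|=1$, then convexity and (2) give
$$\begin{aligned}r\langle\nabla g(z)-\nabla g(y),e\rangle&\le g(z+re)-g(z)-\langle\nabla g(y),re\rangle\\&\le g(z+re)-g(y)-\langle\nabla g(y),z+re-y\rangle\le M(2r)^{1+\alpha}.\end{aligned}$$
Hence $\|\nabla g(z)-\nabla g(y)\|\le4M\|z-y\|^\alpha$.

(ii) ⇒ (iii) This is obvious.

(iii) ⇒ (i) After subtracting a linear function, we have $\rho\overline B\subseteq\nabla g(K)$ for some $\rho>0$. Then $g-\rho\|\cdot\|$ is bounded below. Let $w$ be convex and Lipschitz, scaled so that its Lipschitz constant is at most $\rho/2$. The function $g-w$ is coercive and has a minimizer $y$.

Take $\zeta\in\partial w(y)$ and $x\in K$ with $\nabla g(x)=\zeta$. Then
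$$g(x)-g(y)\le\langle\zeta,x-y\rangle\le w(x)-w(y),$$
so $x$ also minimizes $g-w$. It follows that $\delta^2w(x;\cdot)\le\delta^2g(x;\cdot)$, and $w$ is $\alpha$-regular at the point $x$ of $K$. □

## 4. Necessary and sufficient conditions.

The functions constructed in section 3 are flat in some direction at each point outside $K$. This is what turns them into counterexamples to (1).

**Lemma 4.1.** *Let $K$ be compact, and let $g\in\mathcal L$ satisfy $\partial g(K)=\overline B$. Then for each $y\notin K$ there is $v\ne0$ such that $g$ is affine on $[y-v,y+v]$.*

*Proof.* Since $g$ is finite on $R^n$, its epigraph has no vertical supporting hyperplane. An exposed point of the epigraph therefore has the form $(x,g(x))$, where $x$ is the unique minimizer of $g-\langle p,\cdot\rangle$ for some $p\in\overline B$. As $p\in\partial g(K)$, we have $x\in K$.

By Straszewicz's theorem [18, Theorem 18.6], every extreme point of a closed convex set in a finite-dimensional space is a limit of exposed points. So $(y,g(y))$ is not an extreme point of the epigraph. It is thus the midpoint of a nondegenerate segment in the epigraph, and this segment cannot be vertical. Hence $\delta^2g(y;v)\le0$ for some $v\neq0$, and the conclusion follows from convexity. □

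We can now prove the main result.

**Theorem 4.2.** *Let $0\le\alpha\le1$ and let $E$ be any subset of $R^n$. Then the following are equivalent:*

(i) *$E$ is removable for $C^{1,\alpha}$.*

(ii) *Every compact subset of $E$ is $\alpha$-singular.*

*If they fail, there are $f\in C^{1,\alpha}$ and $\mu>0$ such that, with $\epsilon=2$, the set $f^{-1}(-\infty,\epsilon)$ is nonempty and* (C) *holds on $f^{-1}(0,\epsilon)\setminus E$, but $S$ is empty. If $E$ is a countable union of closed sets, then* (i) *and* (ii) *hold iff $E$ itself is $\alpha$-singular.*

*Proof.* Theorem 2.3 gives (ii) ⇒ (i), and the last assertion follows from Lemma 2.2. It remains to construct $f$ when some compact set $K\subseteq E$ is not $\alpha$-singular.

Take $g$ from Theorem 3.3(ii). Since $0\in\nabla g(K)$, we may assume that $\min g=0$. Let $K\subseteq\overline B(0,R)$. For $y\neq0$ there is $x\in K$ with $\nabla g(x)=y/\|y\|$, whence
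$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle\ge\|y\|-R.$$
Put
$$L:=2(R+2),\qquad\mu:=8L^2,\qquad\chi(y):=\exp(-\|y\|^2/L^2),\qquad f:=g+\chi.$$
Then $f\in C^{1,\alpha}$ and $f>0$, so $S$ is empty. Also $f\le1$ at a minimizer of $g$.

Let $y\notin K$ and $f(y)<2$. Then $\|y\|\le L/2$ and $\partial^\pi f(y)\subseteq\{\nabla f(y)\}$. Let $u$ be the unit direction of the segment given by Lemma 4.1. As $g$ is affine on that segment, for $\xi\in\partial^\pi f(y)$ we obtain
$$d^2_-f(y|\xi)(u)\le\frac12\langle\nabla^2\chi(y)u,u\rangle=\frac{\chi(y)}{L^2}\Big(\frac{2\langle y,u\rangle^2}{L^2}-1\Big)\le-\frac{e^{-1/4}}{2L^2}\le-\frac2\mu.$$
Thus (C) holds at $y$. □

*Remark* 4.1. In the counterexample even the existence of a solution fails. The removable sets therefore do not change if the constant or the exponent in (1) is weakened to allow any error bound that implies $S\ne\emptyset$ and follows from (1). The same construction with $g(y)=\|y-x_0\|$ shows that no nonempty set is removable for the class of Lipschitz functions.

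A *DC hypersurface* is a set $\{z+\psi(z)e:z\in e^\perp\}$, where $e$ is a unit vector and $\psi$ is a difference of two convex functions on $e^\perp$. For $n=1$ it is a point. Zajíček [21] proved that a subset of $R^n$ lies in the set of nondifferentiability points of some convex function on $R^n$ iff it can be covered by countably many DC hypersurfaces. On each ball, a convex function on $R^n$ agrees with a Lipschitz convex function. By Lemma 2.2, Zajíček's sets are therefore exactly the $0$-singular sets, and Theorem 4.2 gives the following.

**Corollary 4.3.** *Let $E\subseteq R^n$ be closed or, more generally, a countable union of closed sets. Then $E$ is removable for $C^1$ iff it can be covered by countably many DC hypersurfaces.*

*Remark* 4.2. The same hypersurfaces occur in Gigli's description [8] of the measures from which optimal transport maps always exist. That theory gives convex functions that are differentiable almost everywhere for a given measure. Corollary 4.3 requires a function that is differentiable everywhere, and this is supplied by Theorem 3.3.

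For $\alpha>0$ we compare singular sets with Hausdorff measures.

**Proposition 4.4.** *Let $0<\alpha\le1$ and let $K\subseteq R^n$ be compact.*

(i) *If $\mathcal H^{\alpha n}(K)=0$, then $K$ is $\alpha$-singular.*

(ii) *If $K$ is $\alpha$-singular, then $\mathcal H^{n-1+\alpha}(K)=0$.*

*Proof.* (i) An $\alpha$-Hölder image of $K$ has $\mathcal H^n$ measure zero, so statement (ii) of Theorem 3.3 cannot hold.

(ii) Let $w$ be convex and $\alpha$-regular at no point of $K$. Its distributional Laplacian $\nu$ is a nonnegative Radon measure. Suppose that $\nu(B(x,t))=O(t^{n-1+\alpha})$ as $t\to0^+$ for some $x\in K$. Subtracting a supporting affine function, we may assume that $w\ge0=w(x)$.

By Green's formula, the mean of $w$ over the sphere of radius $s$ about $x$ is
$$c_n\int_0^s\nu(B(x,t))\,t^{1-n}\,dt=O(s^{1+\alpha}),$$
where $c_n$ depends only on $n$. Let $\|v\|=r$. By convexity, $w(x+v)$ is at most the mean of $w$ over $B(x+v,r)$. This is at most $2^n$ times its mean over $B(x,2r)$. Hence $w(x+v)=O(r^{1+\alpha})$ and $w$ is $\alpha$-regular at $x$, a contradiction.

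Consequently
$$\limsup_{t\to0^+}\frac{\nu(B(x,t))}{t^{n-1+\alpha}}=+\infty\quad\text{for all }x\in K.$$
Since $\nu$ is finite near $K$, the density theorem [16, Theorem 6.9] gives $\mathcal H^{n-1+\alpha}(K)=0$. □

**Corollary 4.5.** *Let $E\subseteq R^n$.*

(i) *If $E$ is Lebesgue measurable, then $E$ is removable for $C^{1,1}$ iff it has measure zero.*

(ii) *If $E$ is closed and $0<\alpha<1$, then*
$$\mathcal H^{\alpha n}(E)=0\ \Longrightarrow\ E\text{ is removable for }C^{1,\alpha}\ \Longrightarrow\ \mathcal H^{n-1+\alpha}(E)=0.$$

*Proof.* Combine Theorem 4.2 and Proposition 4.4. For (i), note that $\alpha n=n-1+\alpha=n$ when $\alpha=1$, and use the inner regularity of Lebesgue measure. □

**Corollary 4.6.** *Let $E\subseteq R^n$ be measurable and of positive measure. Then there is a convex function $g$ on $R^n$ whose gradient is globally Lipschitz and satisfies $\nabla g(E)=\overline B$.*

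*Proof.* Choose a compact set $K\subseteq E$ of positive measure. By Proposition 4.4(ii), it is not $1$-singular. The function $g\in\mathcal L$ constructed in the proof of Theorem 3.3 has a globally Lipschitz gradient, and $\overline B=\nabla g(K)\subseteq\nabla g(E)\subseteq\overline B$. □

*Remark* 4.3. The sufficiency statements in Corollary 4.5 also follow from the classical contact set argument behind Jensen's lemma. The new part is necessity. Corollary 4.5(i) is a nonlinear counterpart of Uy's theorem [19] that a compact planar set is removable for Lipschitz analytic functions iff it has area zero. For harmonic and analytic functions such results are proved by linear duality, and here Theorem 3.1 takes its place.

*Remark* 4.4. Laczkovich asked whether every set of positive measure in $R^n$ can be mapped onto a ball by a Lipschitz map. Preiss proved this for $n=2$; see [1, 15], where the case $n\ge3$ is left open. Corollary 4.6 gives an affirmative answer in every dimension, with a map that is the gradient of a convex function. We know of no earlier proof for $n\ge3$, but the question is well known and we do not claim priority for this consequence.

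The following examples show that both exponents in Corollary 4.5(ii) are sharp, and that for $n\ge2$ and $\alpha<1$ removability is not determined by dimension. Standard facts on Cantor sets and on dimensions of products can be found in [7].

*Example* 4.1. Let $0<\alpha<1$, and let $C\subseteq[0,1]$ be the Cantor set whose $k$th stage consists of $2^k$ intervals of length $2^{-k/\alpha}$. Its Cantor function $c$, extended by constants to $R$, is nondecreasing and $\alpha$-Hölder, and $c(C)=[0,1]$. The convex function
$$g(x):=\sum_{i=1}^n\int_0^{x_i}c(s)\,ds$$
is of class $C^{1,\alpha}$ and satisfies $\nabla g(C^n)=[0,1]^n$. By Theorems 3.3 and 4.2, $C^n$ is not removable for $C^{1,\alpha}$, although $\mathcal H^{\alpha n}(C^n)<+\infty$. With intervals of length $3^{-k^2}$, the same construction gives a compact set of dimension zero that is not removable for $C^1$.

*Example* 4.2. Let $0<\alpha<1$, and let $C'\subseteq R$ be a compact set of Hausdorff dimension $\alpha$ with $\mathcal H^\alpha(C')=0$. By Proposition 4.4(i), some Lipschitz convex function $w$ on $R$ is $\alpha$-regular at no point of $C'$. The function $x\mapsto w(x_1)$ shows that $C'\times R^{n-1}$ is $\alpha$-singular. This set has dimension $n-1+\alpha$ and is removable for $C^{1,\alpha}$.

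*Example* 4.3. A $C^2$ hypersurface is locally a DC hypersurface. Hence, if a $C^1$ function is $C^2$ outside a closed set covered by countably many $C^2$ hypersurfaces, then (C) need only be checked outside that set, where it is a condition on the gradient and the least eigenvalue of the Hessian.

Slightly less smoothness is not enough. Let $\psi'$ be Takagi's nowhere differentiable function, which is Hölder continuous with every exponent less than $1$, and let $E\subseteq R^2$ be the graph of $\psi$ over $[0,1]$. Suppose that countably many DC curves covered $E$. By Baire's theorem, one of them would contain a subarc of $E$. The tangent direction would then have bounded variation on that subarc, so $\psi'$ would be differentiable almost everywhere on an interval, which is false. By Corollary 4.3, the arc $E$ is not removable for $C^1$, although it is of class $C^{1,\beta}$ for every $\beta<1$.
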